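# Using the best of $n$ preconditioners is cheaper than finding it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a positive definite matrix is available only through matrix-vector products, and one of $n$ given preconditioners reduces its condition number to at most $\kappa$. We prove that naming a listed preconditioner with which conjugate gradient halves the error in $O(\sqrt\kappa)$ iterations, for every right-hand side, takes $\Omega(n\sqrt\kappa)$ products in the worst case. The bound holds against all randomized adaptive algorithms, for large enough $\kappa$ and a list of diagonal matrices of dimension polynomial in $n\kappa$. Trying every candidate is therefore optimal up to a logarithm. In contrast, the system can always be solved with $\sqrt\kappa$ times polylogarithmically many products. The dependence of selection on $n$ stays linear even if $c\kappa^{3/2}$ iterations are allowed, and it becomes polylogarithmic at $100\kappa^{3/2}$. All results count products only and assume exact arithmetic.

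## 1. Introduction

Consider the system $Ax=b$, where $A\in\mathbb R^{d\times d}$ is symmetric positive definite. In practice one seldom has a single preconditioner. One has a list $P_1,\dots,P_n$ of positive definite candidates, coming from different methods, orderings or parameters.

Let $\kappa(A;P)$ be the ratio of the extreme eigenvalues of $P^{-1}A$. Let $\mathsf{it}(A;P)$ be the number of iterations that preconditioned conjugate gradient (PCG) needs to halve the error for every right-hand side. Call the list *good* if $\kappa(A;P_j)\le\kappa$ for some $j$, where $\kappa$ is given. For a slack $a\ge1$, there are three natural tasks.

*Solving.* Given a good list, approximate $A^{-1}b$ at the rate that condition number $\kappa$ guarantees.

*Selecting.* Given a good list, return an index $j$ with $\mathsf{it}(A;P_j)\le a\sqrt\kappa$.

*Testing.* Distinguish a good list from one with $\mathsf{it}(A;P_j)>a\sqrt\kappa$ for all $j$.

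Chen, Huber, Lin and Zaid [6] showed that block-CG with a random augmentation keeps pace, in matrix-loads, with Nyström PCG for all choices of its depth and shift parameters at once. Their method never determines which choice is best. Is skipping this decision only a convenience, or can it change the complexity? We show that for general lists it makes the difference between polylogarithmic and linear dependence on $n$.

### 1.1. Main result

**Theorem 1.1.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge2$ and $1\le a\le c\kappa$. There is a list of $n$ positive diagonal matrices, of dimension at most $(n\kappa)^C$, such that any algorithm that selects or tests with slack $a$, and succeeds with probability at least $2/3$ on every admissible $A$, uses at least*
$$c\,n\sqrt\kappa/a^{7}$$
*matrix-vector products with $A$.*

The table compares this with the short upper bounds of Section 3, at constant success probability and with $\ell=\log(4n\kappa)$.

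| Task | Products with $A$ |
|---|---|
| Solve to relative error $\varepsilon$ | $O(\sqrt\kappa\,(\ell\log(d\ell)+\log(1/\varepsilon)))$ |
| Select or test, $a=2$ | $O(n\sqrt\kappa\log(nd))$ |
| Select or test, $1\le a\le c\kappa$ | $\Omega(n\sqrt\kappa/a^7)$ in the worst case |
| Select or test, $a=100\kappa$ | $O(\sqrt\kappa\,\ell\log(d\ell))$ |

Up to logarithms, selection with constant slack costs as much as $n$ solves. Below slack $c\kappa$, it cannot be done with $o(n)$ products for fixed $\kappa$. With at most $m$ vectors per matrix-load, constant slack needs $\Omega(n\sqrt\kappa/m)$ loads. Small condition number implies a small iteration count, so the lower bound also applies to selection by condition number.

### 1.2. Computational assumptions

Algorithms know the list and $\kappa$. They access $A$ only through products $w\mapsto Aw$, and they may be randomized and adaptive. We count the maximum number of products in a run. Arithmetic is exact and free, as is any computation with the candidates.

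### 1.3. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. For a subspace $\mathcal S\subseteq\mathbb R^d$, we write $Y\sim\mathcal W(\mathcal S,\nu)$ if $Y=XX^{\mathsf T}/d$ and $X$ has $\nu$ independent standard Gaussian columns in $\mathcal S$.

### 1.4. Organization

Section 2 collects background, and Section 3 proves the upper bounds. Section 4 shows that identifying one of $n$ hidden null vectors is expensive. Section 5 deduces Theorem 1.1. Related work is discussed in Section 6.

## 2. Background

### 2.1. Preconditioned conjugate gradient

**Definition 2.1.** $\mathsf{it}(A;P)$ is the least $k$ such that the $k$-th PCG iterate $x_k$, started from zero, satisfies $\|A^{-1}b-x_k\|_A\le\frac12\|A^{-1}b\|_A$ for every $b$.

By Greenbaum [10], this is the least degree of a polynomial $p$ with $p(0)=1$ and $|p|\le1/2$ on the spectrum of $P^{-1}A$. The Chebyshev bound gives
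$$\mathsf{it}(A;P)\le\big\lceil0.7\sqrt{\kappa(A;P)}\,\big\rceil.\tag{2.1}$$
A converse follows from the argument of Ehlich and Zeller [9].

**Lemma 2.2.** *Suppose every point of $[0,\Lambda]$ is within $\delta$ of an eigenvalue of $P^{-1}A$ lying in $[0,\Lambda]$. Then $\mathsf{it}(A;P)\ge\frac12\sqrt{\Lambda/\delta}$.*

*Proof.* Let $p$ be as above, of degree $k$, and let $M=\max_{[0,\Lambda]}|p|\ge1$. Markov's polynomial inequality gives $|p'|\le2k^2M/\Lambda$ on $[0,\Lambda]$. Hence $M\le\frac12+2k^2M\delta/\Lambda$, and so $k^2\ge\Lambda/(4\delta)$. ∎

### 2.2. Lanczos

Let $M$ be a $d\times d$ positive definite matrix. After $O(\epsilon^{-1/2}\log(2d/\eta))$ Lanczos steps from a Gaussian vector, with probability $1-\eta$, both extreme Ritz values are within $\epsilon\lambda_{\max}(M)$ of the corresponding eigenvalues. This is the bound of Kuczyński and Woźniakowski [14], applied to $M$ and to $\lambda_{\max}(M)I-M$.

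### 2.3. Products with a Wishart matrix

Suppose a deterministic algorithm queries a positive semidefinite $Y$ at $W=[w_1\cdots w_T]$, and $W^{\mathsf T}YW=U^{\mathsf T}U$ is a nonsingular Cholesky factorization. Put
$$H=[h_1\cdots h_T]=YWU^{-1}.$$
The first $k$ responses determine the first $k$ columns $H_k$, and $H_kH_k^{\mathsf T}$ is the Nyström approximation built from them.

Given a subspace $\mathcal S\supseteq\operatorname{range}(Y)$, project the queries onto $\mathcal S$ and apply Gram–Schmidt to get $V=[v_1\cdots v_T]$. Using $V$ in place of $W$ gives the same $H$, and $V^{\mathsf T}H$ is lower triangular. The following is a form of the hidden Wishart lemma of Braverman et al. [5].

**Lemma 2.3.** *Let $Y\sim\mathcal W(\mathcal S,\nu)$ and $T<\min(\nu,\dim\mathcal S)$. Suppose the projected queries are almost surely linearly independent. Let $\mathcal S_k$ be the orthogonal complement of $v_1,\dots,v_k$ in $\mathcal S$.*

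1. *Given the first $k-1$ responses, $h_k=\xi_kv_k+g_k/\sqrt d$. Here $\xi_k>0$, $d\xi_k^2\sim\chi^2_{\nu-k+1}$, and $g_k$ is an independent standard Gaussian vector in $\mathcal S_k$.*
2. *Given the first $k$ responses, $Y-H_kH_k^{\mathsf T}\sim\mathcal W(\mathcal S_k,\nu-k)$.*

*Proof.* By induction, write $Y-H_{k-1}H_{k-1}^{\mathsf T}=XX^{\mathsf T}/d$. The new response is equivalent to $XX^{\mathsf T}v_k$. Rotate the columns of $X$ so that $X^{\mathsf T}v_k$ is a positive multiple of $e_1$. The components of $X$ in $\mathcal S_k$ remain independent Gaussians. The first column is now $\sqrt d\,h_k$, and the others lie in $\mathcal S_k$. ∎

## 3. Solving without selecting

**Theorem 3.1.** *Given a good list, with probability $1-\eta$ one can compute a positive definite $Q$ with $\kappa(A;Q)\le128\kappa$, using $O(\sqrt\kappa\,\ell\log(d\ell/\eta))$ products.*

We run Lanczos with a central point of the list as preconditioner. Either that point is good, or the run refutes a third of the candidates. This is Littlestone's halving strategy [15], with Sra's S-mean [18] as the center.

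*Proof.* Use one product to rescale each candidate so that $e_1^{\mathsf T}P_je_1=e_1^{\mathsf T}Ae_1$. Let $\mathcal L$ consist of the matrices $2^{-i}P_j$ for $0\le i\le\lceil\log_2\kappa\rceil$. With $\bar\kappa=2\kappa$, some $P_*\in\mathcal L$ satisfies $P_*\preceq A\preceq\bar\kappa P_*$.

In each phase, let $Q\succ0$ minimize
$$\sum_{P\in\mathcal L}\big(\log\det(Q+P)-\tfrac12\log\det Q-\tfrac12\log\det P\big).$$
Each summand equals $\sum_i\log(\mu_i^{1/2}+\mu_i^{-1/2})$, where the $\mu_i$ are the eigenvalues of $Q^{-1}P$. So a minimizer exists. Put
$$\tilde A=Q^{-1/2}AQ^{-1/2},\qquad B_P=(I+Q^{-1/2}PQ^{-1/2})^{-1}.$$
Stationarity says that the $B_P$ average to $I/2$. Moreover $0\preceq B_P\preceq I$, and
$$B_{P_*}\preceq\bar\kappa\tilde A^{-1},\qquad I-B_{P_*}\preceq\tilde A .$$

Run Lanczos on $\tilde A$ with $\epsilon=1/(64\bar\kappa)$, obtaining extreme Ritz values $\theta_-\le\theta_+$.

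- If $\theta_+\ge4\bar\kappa$, with unit Ritz vector $y$, put $w=\tilde Ay/\|\tilde Ay\|$. Then $w^{\mathsf T}\tilde A^{-1}w\le1/\theta_+$. Delete every $P$ with $w^{\mathsf T}B_Pw>1/4$.
- Otherwise, if $\theta_-\le1/4$, with unit Ritz vector $y$, delete every $P$ with $y^{\mathsf T}(I-B_P)y>1/4$.
- Otherwise return $Q$. The spectrum of $\tilde A$ then lies in $[1/8,8\bar\kappa]$.

The matrix $P_*$ is never deleted. The tested numbers lie in $[0,1]$ and average $1/2$, so each deletion step removes at least a third of $\mathcal L$. There are thus $O(\ell)$ phases, and a union bound finishes the proof. ∎

PCG with $Q$ gives the first row of the table.

**Corollary 3.2.** *The two upper bounds for selecting and testing in the table hold.*

*Proof.* For $a=100\kappa$, compute $Q$ and return the $j$ minimizing $\kappa(Q;P_j)$. Since $\log\kappa(\cdot\,;\cdot)$ is symmetric and satisfies the triangle inequality, $\kappa(Q;P_j)\le128\kappa^2$. Hence $\kappa(A;P_j)\le128^2\kappa^3$, and (2.1) applies. To test, reject if $\mathcal L$ becomes empty or $\kappa(Q;P_j)>128\kappa^2$.

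For $a=2$, run Lanczos on every $P_j^{-1/2}AP_j^{-1/2}$ with $\epsilon=1/(10\kappa)$. Return any $j$ with $\theta_+/\theta_-\le\kappa$, and reject if there is none. A good list contains such an index. Any such index has $\lambda_{\min}\ge0.8\lambda_{\max}/\kappa$, so (2.1) applies again. ∎

## 4. Hidden null vectors

In Sections 4 and 5, $d$ is the dimension of an auxiliary matrix $Y$. Let $\Gamma_1,\dots,\Gamma_n$ be symmetric matrices with
$$-\tfrac12I\preceq\Gamma_j\preceq NI,\qquad\operatorname{tr}\Gamma_j=0,\qquad\operatorname{tr}(\Gamma_i\Gamma_j)=\gamma^2d\,\delta_{ij}.\tag{4.1}$$

**Definition 4.1.** Under $\mathbb P_0$, draw independent vectors $s_i\sim\mathcal N(0,I+\Gamma_i)$ for $1\le i\le n$. Under $\mathbb P_j$ do the same, except that $s_j\sim\mathcal N(0,I)$. In either case, put $\mathcal H=\{s_1,\dots,s_n\}^\perp$ and $D=d-n$, and draw $Y\sim\mathcal W(\mathcal H,D+1)$.

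**Theorem 4.2.** *There is an absolute constant $C$ such that the following holds whenever $N\ge\max(2,n,T,1/\gamma)$ and $d\ge N^C$. For any algorithm making $T$ products with $Y$, and any events $E_1,\dots,E_n$ determined by its run,*
$$\sum_{j=1}^n\big(\mathbb P_j(E_j)-\mathbb P_0(E_j)\big)\le32\gamma^2T+0.1 .$$

We attach to each $j$ a number $Z_j$ that measures how much the algorithm has worked on $\Gamma_j$. Lemma 4.3 bounds $\sum_jZ_j^2$. Lemma 4.4 shows that the law of $s_j$ is invisible while $Z_j$ is small.

### 4.1. Setup

Call a quantity *moderate* if it is at most $N^{O(1)}$, and *negligible* if it is at most $N^{O(1)}d^{-\Omega(1)}$. All exponents are absolute constants, and the constant in Theorem 4.2 is chosen last. We write $\approx$ for equality up to an error of negligible norm. "With high probability" means that the failure probability is negligible.

Fix the algorithm's random seed, and assume without loss of generality that its $T$ queries are linearly independent. Under each law, $Y$ is absolutely continuous with respect to $\mathcal W(\mathbb R^d,D)$. Lemma 2.3 with $\mathcal S=\mathbb R^d$ then shows that $W^{\mathsf T}YW\succ0$ almost surely. In particular, the projected queries below are linearly independent.

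Put $\mathcal H_j=\{s_i:i\ne j\}^\perp$. We use Lemma 2.3 in two settings.

**(a)** Under $\mathbb P_0$, given all the $s_i$, we have $Y\sim\mathcal W(\mathcal H,D+1)$.

**(b)** Under $\mathbb P_j$, given the $s_i$ with $i\ne j$, we have $Y\sim\mathcal W(\mathcal H_j,D)$. Indeed, both laws are rotation invariant on $\mathcal H_j$. In both, the nonzero eigenvalues of $dY$ are the squared singular values of a $D\times(D+1)$ Gaussian matrix.

For $\mathcal S=\mathcal H$, put $F=[f_1\cdots f_T]=H-V$ and $\Gamma_0=I$. Define
$$L_i=\text{strictly lower triangular part of }V^{\mathsf T}\Gamma_iF,\qquad G=(I+L_0)^{-1}.$$
Let $Z_j(k)$ be the Frobenius norm of the first $k$ rows of $GL_j$. It is nondecreasing in $k$, and $Z_j(1)=0$. It depends only on $v_1,\dots,v_k$ and $f_1,\dots,f_{k-1}$.

Primes denote the same objects for $\mathcal S=\mathcal H_j$. Recall that $H'=H$.

Say that the first $k$ responses are *regular* in $\mathcal S$ if, for $0\le i,i'\le n$ and $l,m\le k$,
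$$\big|f_l^{\mathsf T}\Gamma_i\Gamma_{i'}f_m-\delta_{lm}\operatorname{tr}(\Gamma_i\Gamma_{i'})/d\big|\le d^{-1/4},\qquad|v_l^{\mathsf T}\Gamma_if_m|\le d^{-1/4}\ \text{ if }l\le m.\tag{4.2}$$
In settings (a) and (b), all $T$ responses are regular with high probability. To see this, complete each $g_m$ in Lemma 2.3 to a standard Gaussian vector $\tilde g_m\in\mathbb R^d$, independent of the past. Then $\mathbb E\|f_m-\tilde g_m/\sqrt d\|^2\le N^{O(1)}/d$. With $\tilde g_m/\sqrt d$ in place of $f_m$, each expression inside the absolute values in (4.2) has mean zero and variance at most $N^{O(1)}/d$. Markov's and Chebyshev's inequalities give the claim.

If the first $k$ responses are regular, the leading block of $L_0$ of order $\min(k+1,T)$ has norm at most $1$ plus a negligible amount. That block is nilpotent, so the corresponding block of $G$ has norm at most $2T$.

### 4.2. A budget shared by all candidates

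**Lemma 4.3.** *If all responses are regular in $\mathcal H$, then $\sum_{j=1}^nZ_j(T)^2\le2\gamma^2T$.*

*Proof.* By (4.1) and (4.2), the columns of $[F,\Gamma_1F/\gamma,\dots,\Gamma_nF/\gamma]$ are orthonormal up to negligible error. Multiplying by $V^{\mathsf T}$ gives $[L_0,L_1/\gamma,\dots,L_n/\gamma]$, again up to negligible error. Hence
$$L_0L_0^{\mathsf T}+\gamma^{-2}\sum_{j=1}^nL_jL_j^{\mathsf T}\preceq(1+\epsilon)I$$
with $\epsilon$ negligible. Since $GL_0=I-G$,
$$G(I-L_0L_0^{\mathsf T})G^{\mathsf T}=G+G^{\mathsf T}-I .$$
The right side has trace $T$, because $G$ is triangular with unit diagonal. Therefore
$$\gamma^{-2}\sum_j\|GL_j\|_F^2\le T+\epsilon\|G\|_F^2\le2T.\qquad∎$$

The norm of $G$ can be of order $T$, reflecting the amplification that Krylov methods achieve near zero. The trace identity shows that this amplification does not enlarge the total budget.

### 4.3. The likelihood ratio

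Fix $j$ and condition on the $s_i$ with $i\ne j$. Let $u$ be the unit null vector of $Y$ in $\mathcal H_j$, defined up to sign. Let $\Gamma$ be the compression of $\Gamma_j$ to $\mathcal H_j$, and put $\Sigma=I+\Gamma$.

The line through $u$ is spanned by the projection of $s_j$ onto $\mathcal H_j$. Given this line, $Y$ has the same law under $\mathbb P_0$ and $\mathbb P_j$.

If a Gaussian vector in dimension $p$ has density proportional to $e^{-q(x)/2}$, its direction has density
$$(\det q)^{1/2}q(u)^{-p/2}\tag{4.3}$$
relative to the uniform law. So the density of $Y$ under $\mathbb P_0$ relative to $\mathbb P_j$ is
$$\psi(u)=(\det\Sigma)^{-1/2}(u^{\mathsf T}\Sigma^{-1}u)^{-(D+1)/2}.$$
Let $\mathcal O_k$ be the event that $|u^{\mathsf T}v'_l|\le d^{-1/4}$ for all $l\le\min(k+1,T)$.

**Lemma 4.4.** *Suppose the first $k$ responses are regular in $\mathcal H_j$ and $Z_j'(k)\le1/2$. Then, conditionally on these responses, $\mathbb E_j[\psi(u)\mathbf 1_{\mathcal O_k}]\ge1-\epsilon$ with $\epsilon$ negligible.*

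The conditional expectation is essentially a determinant. That determinant is close to one because a query cannot depend on later responses.

*Proof.* Work in $\mathcal H_j$, drop the primes, and keep only the first $k$ columns of $V,H,F$. Put $K=V^{\mathsf T}H\approx I+L_0$ and $\tilde V=VK^{-\mathsf T}$. The norm of $\tilde V$ is moderate.

*Step 1: the conditional law of $u$.* By Lemma 2.3, $Y-HH^{\mathsf T}$ has a uniformly distributed null direction in $\operatorname{range}(V)^\perp$. The null vector of $Y$ has this component in $\operatorname{range}(V)^\perp$ and is orthogonal to $H$. So $u$ is distributed as the direction of
$$x=(I-\tilde VH^{\mathsf T})g,\qquad g\text{ standard Gaussian}.$$
This vector lives on $\operatorname{range}(H)^\perp$, which has dimension $p=D+1-k$. Its density there is proportional to $e^{-q_0(x)/2}$, where
$$q_0(x)=\|x\|^2-z(x),\qquad z(x)=\|V^{\mathsf T}x\|^2 .$$

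Let $C_0$ be its covariance. Substituting $H=V+F$ and $H^{\mathsf T}H=K+K^{\mathsf T}+F^{\mathsf T}F-I$ gives
$$I-C_0=\tilde VF^{\mathsf T}+F\tilde V^{\mathsf T}+\tilde V(I-F^{\mathsf T}F)\tilde V^{\mathsf T}.$$
Thus $I-C_0=U_1U_2^{\mathsf T}$, with $U_1=[\tilde V,F]$ and $U_2\approx[F,\tilde V]$.

*Step 2: a nearly triangular determinant.* By regularity, $F^{\mathsf T}\Gamma F\approx0$ and $\tilde V^{\mathsf T}\Gamma F\approx B:=GL_j$. Therefore
$$U_2^{\mathsf T}\Gamma U_1\approx M:=\begin{bmatrix}B^{\mathsf T}&0\\ \tilde V^{\mathsf T}\Gamma\tilde V&B\end{bmatrix}.$$
The matrix $B$ is strictly lower triangular, and $\|B\|\le Z_j'(k)\le1/2$. So for $0\le t\le1$, the matrix $I+tM$ has determinant $1$ and an inverse of moderate norm. By the Sylvester and Woodbury identities,
$$\det\big(I+t\Gamma(I-C_0)\big)\approx1,\qquad\big\|\big(I+t\Gamma(I-C_0)\big)^{-1}\big\|\text{ is moderate}.\tag{4.4}$$

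*Step 3: change of measure.* On $\operatorname{range}(H)^\perp$, define
$$q_t(x)=x^{\mathsf T}(I+t\Gamma)^{-1}x-z(x).$$
Then
$$\det(I+t\Gamma)\,\frac{\det q_t}{\det q_0}=\det(I+t\Gamma)\det\!\big(I+((I+t\Gamma)^{-1}-I)C_0\big)=\det\big(I+t\Gamma(I-C_0)\big).$$
By (4.4) this never vanishes, so $q_t$ stays positive definite for $0\le t\le1$.

Now let $x$ be Gaussian with density proportional to $e^{-q_1/2}$. By (4.3), the expectation in the lemma equals
$$\det\big(I+\Gamma(I-C_0)\big)^{-1/2}\;\mathbb E\left[\Big(\frac{q_0+z}{q_1+z}\Big)^{(D+1)/2}\Big(\frac{q_1}{q_0}\Big)^{p/2}\mathbf 1_{\mathcal O_k}\right].\tag{4.5}$$

The covariance of $x$ is $C_0(I+\Gamma(I-C_0))^{-1}\Sigma$. It has moderate norm, and it differs from $\Sigma$ by a matrix of rank $O(T)$. Also $|\operatorname{tr}\Gamma|\le nN$, so the trace of this covariance differs from $d$ by a moderate amount. Finally, $q_1(x)\sim\chi^2_p$. Hence, with high probability,
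$$z\le d^{1/4},\qquad|q_0-d|\le d^{0.6},\qquad|q_1-d|\le d^{0.6},$$
and also $(x^{\mathsf T}v_{k+1})^2\le d^{1/4}$ if $k<T$.

On this event $\mathcal O_k$ holds, and the logarithm of the integrand is
$$\frac{D+1}{2}\log\Big(1+\frac{z(q_1-q_0)}{(q_1+z)q_0}\Big)-\frac k2\log\frac{q_1}{q_0}=O(d^{-0.15}+Td^{-0.4}).$$
The integrand is nonnegative everywhere. Combining this with (4.4) and (4.5) proves the lemma. ∎

*Proof of Theorem 4.2.* Fix $j$, and let $\sigma$ be the largest $k\le T$ with $Z_j'(k)\le1/2$. Given the $s_i$ with $i\neq j$, the first $k$ responses determine $Z_j'(k+1)$. So $\sigma$ is a stopping time.

Let $\mathcal E$ be the event that the first $\sigma$ responses are regular in $\mathcal H_j$, and that either $\sigma<T$ or $E_j$ occurs. The first $\sigma$ responses determine $\mathcal E$. Applying Lemma 4.4 on each event $\{\sigma=k\}$ gives
$$\mathbb P_j(E_j)\le\mathbb P_j(\mathcal E)+\epsilon\le\mathbb E_j[\psi(u)\mathbf 1_{\mathcal E\cap\mathcal O_\sigma}]+2\epsilon=\mathbb P_0(\mathcal E\cap\mathcal O_\sigma)+2\epsilon,$$
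with $\epsilon$ negligible.

Suppose that $\mathcal E\cap\mathcal O_\sigma$ occurs and $\sigma<T$. The matrix $V$ is the Gram–Schmidt orthonormalization of $(I-uu^{\mathsf T})V'$. So the first $\sigma+1$ columns of $V$ and $V'$ agree up to negligible error. Since $H=H'$, the same holds for $F$ and $F'$. The relevant block of $G'$ has moderate norm, so
$$Z_j(T)\ge Z_j(\sigma+1)\approx Z_j'(\sigma+1)>1/2 .$$
It follows that
$$\mathbb P_j(E_j)\le\mathbb P_0(E_j)+\mathbb P_0\big(Z_j(T)>1/4\big)+2\epsilon .$$
By Lemma 4.3, with high probability under $\mathbb P_0$, at most $32\gamma^2T$ indices have $Z_j(T)>1/4$. Sum over $j$ and average over the seed. ∎

## 5. From null vectors to preconditioners

Let $\tau\ge4$ be a power of two, and let $\alpha$ be an integer with $1\le\alpha\le\tau/2$. Put $N=2n\tau$. Take a finite field $\mathbb F$ of characteristic two, with $d=|\mathbb F|^2$ a sufficiently large polynomial in $N$.

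Index the coordinates by $\mathbb F^2$. Choose distinct $t_1,\dots,t_n\in\mathbb F$ and a set $S\subset\mathbb F$ of size $|\mathbb F|/\tau$. Let $\Pi_j$ project onto the coordinates $(x,y)$ with $x+t_jy\in S$. Then $\operatorname{tr}\Pi_j=d/\tau$, and $\operatorname{tr}(\Pi_i\Pi_j)=d/\tau^2$ for $i\ne j$. Consequently
$$\Gamma_j=\alpha(\Pi_j-I/\tau)$$
satisfies (4.1), with $\gamma^2=\alpha^2(1-1/\tau)/\tau$.

Define the Fejér polynomial $\phi_k$, of degree $k-1$, by
$$\phi_k(6\sin^2\theta)=\Big(\frac{\sin k\theta}{k\sin\theta}\Big)^2 .$$
With $Y$ as in Definition 4.1, put
$$W_-=\big(I-\phi_{\lceil\sqrt\tau\rceil}(Y)+I/\tau\big)^{-1},\qquad W_+=I+(\tau-1)\phi_\tau(Y).$$
Both equal $\tau I$ on the null space of $Y$. A product with $W_-^{-1}$ costs at most $\sqrt\tau$ products with $Y$, and a product with $W_+$ costs at most $\tau$.

**Lemma 5.1.** *There is an absolute constant $\rho\ge1$ such that, under each $\mathbb P_{j_*}$ with $0\le j_*\le n$, the following hold with probability at least $0.95$.*

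1. *$\frac12I\preceq W_-\preceq\tau I$ and $I\preceq W_+\preceq\tau I$.*
2. *$\|\Pi_{j_*}W_\pm\Pi_{j_*}\|\le\rho$, if $j_*\ne0$.*
3. *$\alpha\le\|\Pi_jW_\pm\Pi_j\|\le\rho\alpha$ for every $j\notin\{0,j_*\}$.*

The proof is in Appendix A. Item 3 gives each wrong candidate an outlying eigenvalue. One outlier would hardly slow PCG, so we use several scaled copies to fill an interval.

*Proof of Theorem 1.1.* Put $R=1+\rho$, $\delta=1/(\alpha\tau)$ and $M=\lceil\rho\alpha/\delta\rceil$. The matrices $A$ and $P_j$ are block diagonal, with blocks of the following types.

| Type | Block of $A$ | Block of $P_j$ |
|---|---|---|
| $0$ | diagonal, with entries running from $1/(R\tau)$ to $1$ in steps of at most $\delta$ | $I$ |
| $-$, for $1\le i\le\alpha$ | $W_-^{-1}$ | $I+(\tau/i)\Pi_j$ |
| $+$, for $1\le i\le M$ | $W_+/\tau$ | $(I+(i\tau/M)\Pi_j)^{-1}$ |

The candidates are diagonal and do not depend on $Y$. Assume the conclusions of Lemma 5.1, and define
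$$\beta_\pm(t)=\lambda_{\max}\big(W_\pm(I+t\Pi_j)\big),\qquad r_\pm=\|\Pi_jW_\pm\Pi_j\|.$$
The function $\beta_\pm$ is nondecreasing and $r_\pm$-Lipschitz, with $\beta_\pm(0)=\tau$ and $\beta_\pm(t)\ge tr_\pm$. The ratio $\beta_\pm(t)/t$ is nonincreasing.

*The right candidate.* For $j=j_*$ we have $\beta_\pm(\tau)\le R\tau$. So the spectrum of $P_j^{-1}A$ lies in $[1/(R\tau),R]$, and
$$\kappa(A;P_{j_*})\le R^2\tau .$$

*The wrong candidates.* For $j\ne j_*$, the blocks of type $-$ contribute the eigenvalues $\lambda_i=1/\beta_-(\tau/i)$. These satisfy
$$\lambda_i\le i\delta,\qquad\lambda_i\le\lambda_{i+1}\le\tfrac{i+1}{i}\lambda_i,\qquad\lambda_\alpha\ge1/(R\tau).$$
They therefore climb from zero to at least $1/(R\tau)$ in steps of at most $\delta$. With the block of type $0$, Lemma 2.2 gives
$$\mathsf{it}(A;P_j)\ge\tfrac12\sqrt{\alpha\tau}.\tag{5.1}$$

The blocks of type $+$ contribute the eigenvalues $\beta_+(i\tau/M)/\tau$. These climb from $1$ to $\beta_+(\tau)/\tau\ge\alpha$ in steps of at most $\rho\alpha/M\le\delta$. When these blocks are included, Lemma 2.2 gives
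$$\mathsf{it}(A;P_j)\ge\tfrac12\alpha\sqrt\tau.\tag{5.2}$$

*Choice of parameters.* Let $\tau$ be the largest power of two that is at most $\kappa/R^2$. Since $1\le a\le c\kappa$ with $c$ small, we have $\tau\ge4$.

- If $\lceil9R^2a^2\rceil\le\tau/2$, take $\alpha=\lceil9R^2a^2\rceil$ and omit the blocks of type $+$. One product with $A$ costs at most $\alpha\sqrt\tau$ products with $Y$.
- Otherwise $\kappa=O(a^2)$. Take $\alpha=\lceil3Ra\rceil$, which is at most $\tau/2$ for small $c$, and keep all blocks. One product with $A$ costs $O(\alpha^2\tau^2)$ products with $Y$.

In both cases the dimension is $(n\kappa)^{O(1)}$ and $\kappa(A;P_{j_*})\le\kappa$. By (5.1) or (5.2), every other candidate has $\mathsf{it}(A;P_j)>a\sqrt\kappa$.

*Counting products.* Simulate the given algorithm using $T$ products with $Y$. We claim that $T\ge n/(400\gamma^2)$. We may assume $T\le n/\gamma^2\le N$, so Theorem 4.2 applies.

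A selection algorithm returns $j$ under $\mathbb P_j$ with probability at least $0.95\cdot\frac23>0.63$. Taking $E_j$ to be this event gives
$$0.63n-1\le32\gamma^2T+0.1 .$$
A testing algorithm accepts with probability at least $0.63$ under each $\mathbb P_j$, and at most $0.37$ under $\mathbb P_0$. This gives
$$0.26n\le32\gamma^2T+0.1 .$$
For $n\ge2$, either inequality proves the claim. Thus $T=\Omega(n\tau/\alpha^2)$.

Divide by the cost of one product with $A$. The first case gives $\Omega(n\sqrt\kappa/a^6)$. The second gives $\Omega(n/(a^4\kappa))$, which is $\Omega(n\sqrt\kappa/a^7)$ because $\kappa=O(a^2)$. ∎

**Remark 5.2.** In this construction the identity is a good preconditioner, but it is not on the list. Something of this kind is unavoidable, since Theorem 3.1 always finds a good preconditioner cheaply. A known diagonal rescaling of $A$ and the candidates can make $A$ arbitrarily ill-conditioned without changing the problem.

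## 6. Discussion and comparison with past work

The closest work on selection is that of DiPaolo and Gu [8]. They rank candidates by $\|I-P^{-1}A\|_F$, which a Gaussian sketch with logarithmically many columns can estimate. Amsel et al. [1] select a near-best Frobenius-norm approximation to $A$ from a list using $\tilde O(\sqrt{\log n})$ products. Theorem 1.1 shows that no such guarantee is possible for condition numbers or PCG iteration counts below the stated slack. Khodak et al. [13] tune preconditioners by bandit methods over a sequence of systems, which is a different model.

Jambulapati et al. [12] find a near-optimal nonnegative combination of the candidates using $\kappa^2$ times polylogarithmically many products. Polylogarithmic dependence on $n$ for solving was therefore known. Theorem 3.1 supplies the $\sqrt\kappa$ rate for lists, and the separation comes from the lower bound. The same authors optimize over *all* diagonal preconditioners with $\kappa^{3/2}$ times polylogarithmically many products. For large $n$, restricting the choice to $n$ diagonal matrices can thus make the problem much harder.

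The exponent three in Corollary 3.2 comes from the minimum-distance argument used in density estimation. Bousquet, Kane and Moran [4] showed there that a factor three is unavoidable if the output must belong to the list, and can be beaten otherwise. Our result is a counterpart for preconditioning, with a different construction.

Lower bounds for a single linear system appear in [5, 7, 16]. They do not address whether work can be shared among candidates, and Theorem 3.1 shows that for solving it can. We take the Wishart conditioning from [5]. Restricting a likelihood ratio to small overlaps with a planted vector follows Simchowitz, El Alaoui and Recht [17]. Charging each hypothesis to a common query budget is the pattern of the hybrid argument of Bennett et al. [2]. The identity in Lemma 4.3 is the usual Poisson kernel identity for a contraction. To our knowledge, its use as a query budget and the determinant calculation in Lemma 4.4 are new.

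## 7. Outlook

For general lists, obtaining the benefit of the best candidate is provably much cheaper than identifying it. We have determined the cost of selection up to a logarithm at constant slack, and the slack at which the dependence on $n$ collapses up to a constant factor. The exponent $7$ between these endpoints is not optimized.

Our hard lists are constructed for the purpose. It remains open whether the same barrier appears for particular families, such as orderings for incomplete Cholesky. It would also be useful to have a version of Theorem 3.1 whose arithmetic cost is comparable to that of its matrix-vector products.

## Appendix A. Proof of Lemma 5.1

We use two standard facts about a $D\times m$ standard Gaussian matrix $\Omega$ [11, §10 and Appendix A; 19]. Each of the following fails with probability at most $2e^{-t^2/2}$.

- All singular values of $\Omega$ lie within $\sqrt m+t$ of $\sqrt D$, when $m\le D$.
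- For a fixed matrix $J$, we have $\|J\Omega\|\le\|J\|_F+(\sqrt m+t)\|J\|$.

In particular, $\|Y\|\le6$ with high probability.

*The filters.* For $k\ge2$ and an absolute constant $c_0>0$,
$$0\le\phi_k(x)\le(1+c_0k^2x)^{-1},\qquad0\le x\le6 .$$
Indeed, write $x=6\sin^2\theta$ with $0\le\theta\le\pi/2$, and put $y=k^2\sin^2\theta$. If $y\ge2$, then $\phi_k\le1/y\le1/(1+y/2)$. If $y\le2$, then $k\theta\le\pi/\sqrt2$, and so
$$1-\phi_k=2k^{-2}\sum_{l,m=1}^k\sin^2((l-m)\theta)=\Omega(y).$$
This proves the bound. When $\|Y\|\le6$, it gives item 1 and
$$W_\pm\preceq I+\tau(I+c_0\tau^2Y)^{-1}.$$

*The traces.* Put $h=d/\tau$. In an orthonormal basis of $\mathcal H$, let $Y_0$ be a principal submatrix of $Y$ of order $D-h$. The inverse Wishart mean [3] gives
$$\mathbb E\operatorname{tr}Y_0^{-1}=d(D-h)/h\le d\tau .$$
By interlacing,
$$\mathbb E\operatorname{tr}(I+c_0\tau^2Y)^{-1}\le n+h+d/(c_0\tau)=O(d/\tau).$$
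By Markov's inequality, with probability at least $0.98$ we have both $\|Y\|\le6$ and $\operatorname{tr}W_\pm=O(d)$.

*The part on $\mathcal H$.* Write $W_\pm=\tau\Pi_{\ker Y}+W^\circ_\pm$, where $W_\pm^\circ$ is supported on $\mathcal H$. Condition on the $s_i$ and on eigenvalues satisfying the preceding bounds. The eigenvectors of $W^\circ_\pm$ are Haar distributed in $\mathcal H$.

The projection of $\operatorname{range}(\Pi_j)$ onto $\mathcal H$ has dimension at most $d/\tau$. So $\|\Pi_jW^\circ_\pm\Pi_j\|$ is stochastically dominated by
$$\|(W^\circ_\pm)^{1/2}\Omega\|^2/\sigma_{\min}(\Omega)^2,$$
where $\Omega$ is an independent $D\times(d/\tau)$ Gaussian matrix. By the two facts above, this is $O(1)$ for all $j$ with high probability.

*The part on the null space.* Let $\Sigma_i$ be the covariance of $s_i$. By Chebyshev's inequality, with high probability, for all $i,i',j$,
$$s_i^{\mathsf T}s_{i'}/d\approx\delta_{ii'},\qquad s_i^{\mathsf T}\Pi_js_{i'}/d\approx\delta_{ii'}\operatorname{tr}(\Pi_j\Sigma_i)/d .$$
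The quantity $\tau\operatorname{tr}(\Pi_j\Sigma_i)/d$ equals $1+\alpha-\alpha/\tau$ if $i=j\ne j_*$, and equals $1$ otherwise. Hence $\tau\|\Pi_j\Pi_{\ker Y}\Pi_j\|$ is at most $2$ for $j=j_*$, and lies in $[\alpha,\alpha+2]$ for $j\ne j_*$. Both parts of $W_\pm$ are positive semidefinite, so items 2 and 3 follow. ∎
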